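\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Def}{\mathcal{E}}
\newcommand{\diag}{\operatorname{Diag}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Bregman Noise and the Worst-Case Complexity of\\ Plug-and-Play with MMSE Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Plug-and-Play (PnP) methods look for an image left unchanged by a data step followed by a denoiser. Bregman PnP pairs a mirror step with a denoiser trained on a noise derived from the same potential. This pairing is known to be sufficient for convergence. We show that it is necessary for efficiency. We consider posterior mean (MMSE) denoisers, and smooth noise models and data steps that act separately on $N$ blocks of fixed size and satisfy a stepsize-type positivity condition. The prior is an arbitrary joint distribution of blocks with values in a compact set. If the noise and the data step form a Bregman pair, a point with root mean square residual $\varepsilon$ is found in $O(\varepsilon^{-2})$ denoiser calls, whatever $N$. For every other pair, any randomized algorithm needs $e^{\Omega(N)}$ calls on some prior to reach a small constant residual, even when the denoiser is evaluated with exponentially small error. The proof encodes a general Brouwer fixed point problem in a prior, through the failure of Tweedie's formula. As an application, we study Poisson deblurring with the Burg mirror step and a small data weight. Among analytic pixelwise noise models whose log-likelihood has a positive mixed derivative, only those of Inverse Gamma form escape the exponential bound. Gaussian and Poisson noise do not.
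\end{abstract}

\section{Introduction}

Image restoration with a learned prior is often carried out by solving an equation of the form
\begin{equation}\label{eq:equilibrium}
    z = \B(\Gamma(z)),
\end{equation}
where $\B$ is a denoiser and $\Gamma$ is a data step that pulls an image towards the measurements. For a data-fidelity term $f$ and a weight $\lambda>0$, the choice $\Gamma(z) = z - \lambda\nabla f(z)$ gives the fixed points shared by the usual Plug-and-Play (PnP) algorithms \citep{venkatakrishnan2013,buzzard2018}. A network trained with the $L_2$ loss approximates the posterior mean (MMSE) under its training noise. The designer of a PnP method therefore makes two choices, the training noise and the data step.

For Poisson inverse problems, neither choice is obvious. The gradient of $f$ is not Lipschitz, which suggests a mirror step for Burg's entropy \citep{bauschke2017}. The denoiser could be trained on Gaussian noise, as usual, or on Poisson noise, like the data. \citet{hurault2023} took a third option. They attach to each potential $h$ a \emph{Bregman noise}, which is Inverse Gamma noise for Burg's entropy, and they prove convergence when the resulting denoiser follows the mirror step of the same $h$. In their experiments, a Gaussian denoiser placed after the Burg step gives comparable images, but has no guarantee. This leaves open whether matching the noise to the geometry is really needed, or whether a better proof or a better algorithm would make other combinations just as safe.

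Our goal is to answer this question without restricting the algorithm. We count the denoiser calls needed to solve~\eqref{eq:equilibrium} approximately, in the worst case over priors, and we let all other computations be free. In Section~\ref{sec:pairs}, we set up this model for smooth noise models and data steps that act on $N$ blocks of pixels, under a positivity condition that plays the role of a stepsize restriction. We also introduce the \emph{Tweedie defect}, an explicit function that vanishes exactly for pairs with the structure of Bregman PnP.

In Section~\ref{sec:complexity}, we prove that only two behaviors occur in this setting. Without defect, the plain iteration reaches a root mean square residual $\varepsilon$ in $O(\varepsilon^{-2})$ calls, for all $N$. With any defect, however small, there is a constant residual that costs $e^{\Omega(N)}$ calls to an exponentially accurate denoiser. The lower bound holds at a fixed noise level. It covers relaxation, momentum, line search and annealing, and it remains true if the algorithm may also ask for posterior means under any other observation model.

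Section~\ref{sec:application} returns to Poisson inverse problems. For deblurring with the Burg step and a small weight $\lambda$, the Inverse Gamma form is the only tractable one in a large class of analytic pixelwise noise models. The MMSE denoiser for Poisson noise is intractable with every data step covered by our assumptions. With the Richardson--Lucy step on blocks, it becomes tractable when the loss is placed on log-intensities.

\section{Related Works}

\noindent{\bf PnP with MMSE denoisers}
\citet{gribonval2011} showed that the Gaussian MMSE denoiser is a proximal operator, and \citet{gribonval2021} studied which other noise models have this property. Convergence of PnP with Gaussian MMSE denoisers was proved by \citet{xu2020}, with rates in \citep{pritchard2025} and annealed noise levels in \citep{hurault2026}. \citet{wolf2026} obtain recovery guarantees for correlated Gaussian noise and stress that the denoiser should be adapted to the data step. The convergence results in these works give sufficient conditions. The absence of a proximal structure blocks their proofs, but does not by itself exclude an efficient algorithm.

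\noindent{\bf Poisson inverse problems}
\citet{rond2016} and \citet{modrzyk2026} use Gaussian denoisers with Poisson data while keeping the Euclidean geometry for the prior. \citet{alshabili2022} insert denoisers in Bregman algorithms. The work closest to ours is \citep{hurault2023}. The tractable half of our dichotomy is essentially their $O(1/K)$ rate, specialized to MMSE denoisers. We prove it by the classical argument that identifies mean shift with expectation-maximization \citep{carreira2007}. Our contribution is the converse.

\noindent{\bf Lower bounds}
Exponential query bounds for fixed points of general Lipschitz maps go back to \citet{hirsch1989}. They were extended to randomized algorithms by \citet{babichenko2016} and to the Euclidean norm by \citet{rubinstein2016}. Related bounds hold for min-max optimization \citep{daskalakis2021,bernasconi2026}. We use the Euclidean bound as a black box. The difficulty here is that our maps must be posterior means for a prescribed noise, and some of these families are easy. In another direction, posterior sampling from a Gaussian denoiser is hard under cryptographic or complexity assumptions \citep{gupta2024,bruna2024,moitra2026}. Our bound is unconditional and concerns the PnP equation itself.

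\section{Denoisers, data steps and Bregman pairs}
\label{sec:pairs}

Section~\ref{ssec:model} describes the computational problem. Section~\ref{ssec:defect} then gives a test for the structure used in Bregman PnP.

\noindent{\bf Notations}
An image consists of $N$ blocks, which may be pixels, patches or frames. Each block lies in an open convex set $\Omega\subseteq\R^k$, with $k$ fixed. All norms are Euclidean. For a function of two variables, $\nabla_1$ and $\nabla_2$ denote the two partial gradients. The Bregman divergence of $H$ is $D_H(x,z)=H(x)-H(z)-\langle\nabla H(z),x-z\rangle$.

\subsection{The equilibrium problem}
\label{ssec:model}

The training noise acts independently on the blocks, with likelihood $p(y|x)$ for $x\in\Omega$ and $y$ in a set $\mathcal{Y}$. Inside a block, it may be correlated and signal-dependent. For a prior $\mu$ with compact support in $\Omega^N$, the MMSE denoiser is
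\begin{equation}\label{eq:mmse}
    \B_\mu(y)=\frac{\int x\,\prod_{b=1}^N p(y_b|x_b)\,d\mu(x)}{\int \prod_{b=1}^N p(y_b|x_b)\,d\mu(x)},\qquad y\in\mathcal{Y}^N .
\end{equation}
The blocks need not be independent under $\mu$. A data step is a map $\Gamma:\Omega\to\mathcal{Y}$, which we apply to each block. (A data step that couples the whole image is treated in Section~\ref{ssec:deblurring}.) The map $T=\B_\mu\circ\Gamma$ depends on the pair $(p,\Gamma)$ only through the function $\ell$ below. We set
\begin{equation}\label{eq:ell}
    \ell(x,z)=-\log p(\Gamma(z)|x),\qquad M(x,z)_{ij}=-\frac{\partial^2\ell}{\partial x_i\,\partial z_j}(x,z),\qquad M(z)=M(z,z).
\end{equation}

\begin{assumption}\label{ass:main} ~
\begin{itemize}
    \item[(i)] For each $y\in\mathcal{Y}$, $p(y|\cdot)$ is positive and $\mathcal{C}^1$ on $\Omega$. The function $\ell$ is $\mathcal{C}^\infty$ on $\Omega\times\Omega$.
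    \item[(ii)] For each $z\in\Omega$, all principal minors of $M(z)$ are positive.
\end{itemize}
\end{assumption}
Condition (ii) does not require symmetry, and holds whenever $M(z)+M(z)^T$ is positive definite. For Gaussian noise of variance $\sigma^2$ and a gradient step, $M=\sigma^{-2}(\operatorname{Id}-\lambda\nabla^2f)$. In that case (ii) follows from the usual restriction $\lambda L_f<1$, where $L_f$ is the Lipschitz constant of $\nabla f$.

\begin{definition}
An image $z\in\Omega^N$ is an \emph{$\varepsilon$-equilibrium} if $\norm{z-\B_\mu(\Gamma(z))}\le\varepsilon\sqrt N$. An \emph{$\eta$-accurate oracle} answers each call $y\in\mathcal{Y}^N$ with a vector at distance at most $\eta\sqrt N$ from $\B_\mu(y)$.
\end{definition}
An algorithm knows $p$, $\Gamma$ and a compact convex set $C\subset\Omega$ such that $\mu$ is supported in $C^N$. It learns about $\mu$ only through the oracle. Exact equilibria exist by Brouwer's theorem, because $T$ maps $C^N$ continuously to itself.

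\subsection{The Tweedie defect}
\label{ssec:defect}

\begin{definition}
We call $(p,\Gamma)$ a \emph{Bregman pair} if there are smooth functions $H,\rho,\beta$ on $\Omega$, with $\nabla^2H$ positive definite, such that
\begin{equation}\label{eq:pair}
    \ell(x,z)=D_H(x,z)-\rho(x)+\beta(z)\qquad\text{for all }x,z\in\Omega .
\end{equation}
\end{definition}
The main example is the B-PnP algorithm of \citet{hurault2023}. It uses the noise $p(y|x)=\exp(-\gamma D_h(x,y)+\rho(x))$ and the mirror step $\Gamma=\nabla h^*\circ(\nabla h-\lambda\nabla f)$. Then~\eqref{eq:pair} holds with $H=\gamma(h-\lambda f)$, after a change of $\rho$. When $\nabla^2h$ is positive definite, so is $\nabla^2H$ as soon as $L_fh-f$ is convex (the NoLip condition) and $\lambda L_f<1$. Gaussian noise with a gradient step is the case $h=\frac12\norm{\cdot}^2$.

\noindent{\bf What fails for other pairs?}
Define the \emph{Tweedie defect}
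\begin{equation}\label{eq:defect}
    \Def(x,z)=M(z)(x-z)+\nabla_2\ell(x,z)-\nabla_2\ell(z,z)\in\R^k .
\end{equation}
Let $Z(z)$ be the denominator of~\eqref{eq:mmse} at $y=\Gamma(z)$, and let $X$ follow the corresponding posterior. Differentiating under the integral gives
\begin{equation}
    -\nabla_{z_b}\log Z(z)-\nabla_2\ell(z_b,z_b)=M(z_b)\big(z_b-T(z)_b\big)+\E\big[\Def(X_b,z_b)\big].
\end{equation}
When $\Def=0$, this is a version of Tweedie's formula \citep{efron2011}. Otherwise there is an additional term, which depends on the prior.

\begin{proposition}[Proof in Appendix~\ref{app:pairs}]\label{prop:pairs}
Under Assumption~\ref{ass:main}, the following properties are equivalent:
\begin{itemize}
    \item[(i)] $(p,\Gamma)$ is a Bregman pair.
    \item[(ii)] $\Def(x,z)=0$ for all $x,z\in\Omega$.
    \item[(iii)] $M(x,z)$ is symmetric and does not depend on $x$.
\end{itemize}
\end{proposition}

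\section{Complexity of Plug-and-Play (PnP) equilibria}
\label{sec:complexity}

We now state the main result. Its two halves are developed in Sections~\ref{ssec:upper} and~\ref{ssec:lower}.

\begin{thm}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Let $(p,\Gamma)$ satisfy Assumption~\ref{ass:main}.
\begin{itemize}
    \item[(i)] Suppose that $(p,\Gamma)$ is a Bregman pair, and let $C\subset\Omega$ be compact and convex. There is $K$ such that, for all $N$, all $\varepsilon\in(0,1]$ and all priors on $C^N$, iteration~\eqref{eq:iteration} below finds an $\varepsilon$-equilibrium with at most $K/\varepsilon^2$ calls to an $(\varepsilon^2/K)$-accurate oracle.
    \item[(ii)] Suppose that $(p,\Gamma)$ is not a Bregman pair. There are a compact convex set $C\subset\Omega$ and constants $\varepsilon,c>0$ such that the following holds for all large $N$. If a randomized algorithm returns an $\varepsilon$-equilibrium with probability at least $2/3$, for every prior on $C^N$ and every $e^{-cN}$-accurate oracle, then it makes more than $e^{cN}$ calls in the worst case.
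\end{itemize}
Statement (ii) remains true if each call may request, with the same accuracy, the posterior mean of $\mu$ under an arbitrary positive continuous likelihood on $C^N$.
\end{thm}

\begin{remark}
By the last sentence, denoisers trained on other noise levels or other noise models do not help to solve the equation of a non-Bregman pair. Neither does a network that computes the Bayes estimator of the inverse problem itself.
\end{remark}

\subsection{Bregman pairs}
\label{ssec:upper}

For a Bregman pair, $T$ has the form~\eqref{eq:meanshift} below, with the potential $\sum_bH(z_b)$ and with $dw\propto e^{\sum_b\rho(x_b)}d\mu$. The block structure plays no further role.

\begin{proposition}[Proof in Appendix~\ref{app:upper}]\label{prop:upper}
Let $\mathcal{X}$ be a compact convex set of diameter at most $R\sqrt N$. Let $H$ be smooth near $\mathcal{X}$, with the eigenvalues of $\nabla^2H$ in $[\sigma_-,\sigma_+]\subset(0,\infty)$ on $\mathcal{X}$. For a probability measure $w$ on $\mathcal{X}$, let
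\begin{equation}\label{eq:meanshift}
    T(z)=\frac{\int x\,e^{-D_H(x,z)}\,dw(x)}{\int e^{-D_H(x,z)}\,dw(x)} .
\end{equation}
Starting from $z^0\in\mathcal{X}$, run
\begin{equation}\label{eq:iteration}
    z^{j+1}=\operatorname{Proj}_{\mathcal{X}}(\hat z^{j}),\qquad\text{where }\ \norm{\hat z^{j}-T(z^j)}\le\eta\sqrt N,
\end{equation}
and return the first $z^j$ with $\norm{z^{j+1}-z^j}\le\frac34\varepsilon\sqrt N$. If $\eta\le\min\big(\frac{\varepsilon}{4},\frac{\sigma_-\varepsilon^2}{16\sigma_+R}\big)$, this takes at most $1+\frac{8\sigma_+R^2}{\sigma_-\varepsilon^2}$ steps, and $\norm{z^j-T(z^j)}\le\varepsilon\sqrt N$.
\end{proposition}

\subsection{Non-Bregman pairs}
\label{ssec:lower}

We reduce from the general fixed point problem.

\begin{thm}[\citealp{rubinstein2016,babichenko2017}]\label{thm:brouwer}
There are constants $L_0,\varepsilon_0,c_0>0$ such that the following holds for all large $n$. Suppose that a randomized algorithm, given access to the values of any $L_0$-Lipschitz map $F:[0,1]^n\to[0,1]^n$, finds with probability at least $1/2$ a point $u$ with $\norm{F(u)-u}\le\varepsilon_0\sqrt n$. Then it evaluates $F$ at least $e^{c_0n}$ times in the worst case.
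\end{thm}
This is the Euclidean construction of \citet[Section~3]{rubinstein2016}, combined with the randomized query bound for finding the end of a line. Both steps appear in \citep[Sections~2.1 and~4]{babichenko2017}. We have rescaled the cube and padded with dummy coordinates to cover all large $n$. The value of the success probability is immaterial, since one evaluation checks a candidate.

\noindent{\bf Where the construction takes place}
By Proposition~\ref{prop:pairs}, $\Def(x^\circ,z^\circ)\neq0$ for some $x^\circ,z^\circ\in\Omega$. We translate the coordinates so that $z^\circ=0$, and fix a compact convex set $C\subset\Omega$ with $0$ and $x^\circ$ in its interior. By Assumption~\ref{ass:main}(ii), the open symmetric cone $\{e:\langle e,M(0)e\rangle>0\}$ is nonempty, so it is not contained in a hyperplane. We can thus choose $e\in\R^k$ with
\begin{equation}
    \langle e,M(0)e\rangle=1,\qquad \tau:=\langle e,\Def(x^\circ,0)\rangle>0 .
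\end{equation}
We write
\begin{equation}\label{eq:tau}
    \pi(x)=\langle e,M(0)x\rangle,\qquad \chi=\langle e,\nabla_2\ell(0,0)-\nabla_2\ell(x^\circ,0)\rangle,\qquad\text{so that}\quad\tau=\pi(x^\circ)-\chi .
\end{equation}
For real $q,t$ near $0$, Taylor's formula with integral remainder gives
\begin{equation}\label{eq:psi}
    \langle e,\nabla_1\ell(qe,te)-\nabla_1\ell(qe,qe)\rangle=\frac{q-t}{\psi(q,t)},
\end{equation}
where $\psi$ is smooth and $\psi(0,0)=1$. Finally, we set
\begin{equation}\label{eq:nu}
    \Lambda(q)=\int_0^q\langle e,\nabla_1\ell(te,te)\rangle\,dt,\qquad \nu=-\partial_q\psi(0,0)-\frac\tau2 .
\end{equation}

\noindent{\bf The prior associated with a map}
The construction has an amplitude $a\in(0,\frac14]$ and a small range $r>0$. We put $m=\lceil r^{-6}\rceil$ and $\delta=r/m$. Given an $L_0$-Lipschitz map $F:[0,1]^n\to[0,1]^n$, define for $q\in\R^n$
\begin{equation}\label{eq:U}
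    u(q)=\operatorname{Proj}_{[0,1]^n}\Big(\tfrac12\mathbf{1}+\frac qr\Big),\qquad V(u)=F(u)-u,\qquad U(q)=\tfrac12\mathbf{1}+aV(u(q))\in[\tfrac14,\tfrac34]^n .
\end{equation}
The image has $n$ groups of $m$ blocks, indexed by $(i,j)$. It is generated from latent variables $q\in[-r,r]^n$ and $s\in\{0,\dots,m\}^n$ by
\begin{equation}
    X_{ij}=\begin{cases}x^\circ&\text{if }s_i=j,\\ q_ie&\text{otherwise.}\end{cases}
\end{equation}
Each group is therefore constant, apart from at most one outlier. The latent variables have a density proportional to
\begin{equation}\label{eq:weight}
    w_F(q,s)=\prod_{i=1}^n\exp\big(\nu q_i+m\Lambda(q_i)\big)\times
    \begin{cases}1-U_i(q)&\text{if }s_i=0,\\[2pt]
    \frac1m\,U_i(q)\exp\big(\ell(x^\circ,q_ie)-\ell(q_ie,q_ie)\big)&\text{if }s_i\neq0,\end{cases}
\end{equation}
and $\mu_F$ denotes the law of $X$.

The idea is the following. Near an equilibrium, group $i$ contains an outlier with posterior probability close to $U_i$. This has two effects along $e$. The outlier moves the mean of each block by $\pi(x^\circ)U_i/m$, and it moves the posterior of $q_i$ by $-\chi U_i/m$. For a Bregman pair the two effects would cancel. Here they leave a drift $\tau U_i/m$, which the constant $\nu$ recenters to $\tau aV_i/m$. At an equilibrium the drift must vanish, and this forces a fixed point of $F$.

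To state this precisely, let $y$ be any input and $z=\B_{\mu_F}(y)$. We say that group $i$ is \emph{good} if
\begin{equation}\label{eq:good}
    \sup_{x\in C}\ \norm{\nabla_x\log p(y_{ij}|x)+\nabla_1\ell(x,z_{ij})}\le\delta\qquad\text{for }j=1,\dots,m .
\end{equation}
In particular, all groups are good when $y=\Gamma(z)$.

\begin{proposition}[Proof in Appendix~\ref{app:embedding}]\label{prop:embedding}
Let $(p,\Gamma)$ be a non-Bregman pair satisfying Assumption~\ref{ass:main}, and let $a\in(0,\frac14]$. There is $r>0$, independent of $n$ and $F$, with the following property. If $z=\B_{\mu_F}(y)$ and at most $\delta n$ groups are not good, then the vector $q^*=(\pi(z_{i1}))_{i\le n}$ satisfies $\norm{V(u(q^*))}\le\frac12\varepsilon_0\sqrt n$.
\end{proposition}

It remains to check that a denoiser call, which integrates over all of $F$, does not reveal too much. This is the purpose of the amplitude $a$. As in \citep{babichenko2016}, we simulate averaged queries by sampling.

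\begin{proposition}[Proof in Appendix~\ref{app:simulation}]\label{prop:simulation}
Let $R\ge1$ bound the diameter of $C$. Let $z$ be the posterior mean of $\mu_F$ under any positive continuous likelihood. With $J$ evaluations of $F$, one can produce a random vector $\hat z$ such that $\E\norm{\hat z-z}^2\le R^2\exp(10an)\,mn/J$.
\end{proposition}

\section{Application to Poisson inverse problems}
\label{sec:application}

In practice, the training noise is independent across pixels. Section~\ref{ssec:pixelwise} specializes Theorem~\ref{thm:main} to this case. Sections~\ref{ssec:deblurring} and~\ref{ssec:rl} then treat two standard data steps for photon counts.

\subsection{Pixelwise noise models}
\label{ssec:pixelwise}

Let $p_1(y|x)$ be a smooth positive likelihood for one pixel, with $x$ and $y$ in open intervals $I$ and $I'$. Define
\begin{equation}
    \kappa(x,y)=\frac{\partial^2\log p_1(y|x)}{\partial x\,\partial y}.
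\end{equation}
The condition $\kappa>0$ is a strict monotone likelihood ratio property. Table~\ref{tab:noise} lists some examples. Since a data step produces real numbers, the Poisson likelihood is extended to all $y>0$ by the same formula.

\begin{table}[ht]
    \centering
    \begin{tabular}{lll}
        \toprule
        Training noise & $\log p_1(y|x)$, up to a function of $y$ & $\kappa(x,y)$ \\
        \midrule
        Gaussian & $-(x-y)^2/(2\sigma^2)$ & $1/\sigma^2$ \\
        Inverse Gamma & $(\gamma-1)\log x-\gamma x/y$ & $\gamma/y^2$ \\
        Poisson & $y\log x-\alpha x$ & $1/x$ \\
        Gamma (speckle) & $-\gamma\log x-\gamma y/x$ & $\gamma/x^2$ \\
        \bottomrule
    \end{tabular}
    \caption{Pixelwise noise models. Only the first two have $\kappa$ independent of $x$.}
    \label{tab:noise}
\end{table}

\begin{corollary}[Proof in Appendix~\ref{app:corollaries}]\label{cor:pixelwise}
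Assume $\kappa>0$. Let $\Gamma:I^k\to I'^k$ be smooth, and assume that all principal minors of its Jacobian are positive. Then Assumption~\ref{ass:main} holds. Moreover:
\begin{itemize}
    \item[(i)] If $\kappa(\cdot,y)$ is nonconstant for every $y$, as for Poisson and speckle noise, then the exponential bound of Theorem~\ref{thm:main}(ii) holds, whatever $\Gamma$.
    \item[(ii)] If $\kappa(x,y)=h_1''(y)$ and $h(y)=\sum_ih_1(y_i)$, then Theorem~\ref{thm:main}(i) applies when $\nabla h\circ\Gamma$ is a gradient field, and the exponential bound holds otherwise.
\end{itemize}
\end{corollary}
When $I=I'$, the condition in (ii) says that $\nabla h\circ\Gamma=\nabla h-\lambda\nabla f$ for some $f$. In other words, $\Gamma$ must be a mirror step for the potential of the noise.

\subsection{Poisson deblurring with Burg's entropy}
\label{ssec:deblurring}

We now consider one periodic square image with $d$ pixels. Let $A$ be the circular convolution with a fixed nonnegative kernel that has $k_0\ge2$ nonzero entries. For a dose $\alpha>0$ and measured counts $\bar y$, the data-fidelity term (up to a constant) and the mirror step for Burg's entropy $h(x)=-\sum_i\log x_i$ are
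\begin{equation}\label{eq:burg}
    f(x)=\sum_{j}\alpha(Ax)_j-\bar y_j\log(Ax)_j,\qquad \Gamma(x)=\frac{x}{1+\lambda x\nabla f(x)},
\end{equation}
with pixelwise products and quotients. In this subsection, residuals and oracle errors are normalized by $\sqrt d$ instead of $\sqrt N$.

\begin{thm}[Proof in Appendix~\ref{app:deblurring}]\label{thm:deblurring}
Fix an integer $y_{\max}\ge1$ and $0<\lambda<1/(k_0y_{\max})$. Let the training noise be pixelwise, with $\log p_1$ real analytic on $\R_{++}^2$ and $\kappa>0$.
\begin{itemize}
    \item[(i)] Suppose that $\kappa(x,y)=\gamma/y^2$ for a constant $\gamma$, as for Inverse Gamma noise. For each compact interval $I_0\subset\R_{++}$, there is $K$ independent of $d$ with the following property. For all counts $\bar y\le y_{\max}$, all priors on $I_0^d$ and all $\varepsilon\in(0,1]$, iteration~\eqref{eq:iteration} finds an $\varepsilon$-equilibrium with at most $K/\varepsilon^2$ calls to an $(\varepsilon^2/K)$-accurate oracle.
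    \item[(ii)] Suppose that $\kappa$ is not of this form, and let all counts equal $y_{\max}$. There are a compact interval $I_0\subset\R_{++}$ and $\varepsilon,c>0$ such that the following holds for all large $d$. Any randomized algorithm that finds an $\varepsilon$-equilibrium with probability at least $2/3$, for every prior on $I_0^d$ and every $e^{-cd}$-accurate oracle, makes more than $e^{cd}$ calls in the worst case.
\end{itemize}
\end{thm}

\begin{remark}
Part (ii) includes the baseline called PnP-BPG in \citep{hurault2023}, where a Gaussian denoiser follows the Burg step, for arbitrarily small fixed $\lambda$. With MMSE denoisers, this scheme cannot have a guarantee that is polynomial in $d$ and uniform over priors. The theorem does not exclude Gaussian denoisers from Poisson imaging: by Corollary~\ref{cor:pixelwise}, what they require is a data step with a symmetric Jacobian.
\end{remark}

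\subsection{The Richardson--Lucy step}
\label{ssec:rl}

Our results hold in any coordinates, provided that the $L_2$ loss and the residual are taken in those coordinates. This gives a way to use Poisson training noise. We return to the block setting. Let each block be observed through a nonnegative matrix $A$ with unit column sums, with a background $g>0$ and the same counts $\bar y$. Assume that every column of $A$ meets a row with a positive count. The data step of \citet{richardson1972} and \citet{lucy1974} assigns the counts to the pixels:
\begin{equation}\label{eq:rl}
    \Gamma(x)=x\,A^T\Big(\frac{\bar y}{Ax+g}\Big).
\end{equation}

\begin{corollary}[Proof in Appendix~\ref{app:corollaries}]\label{cor:rl}
In this setting, take Poisson training noise and the data step~\eqref{eq:rl}. For the denoiser $\E[X|y]$, the exponential bound of Theorem~\ref{thm:main}(ii) holds. For the denoiser $\exp\E[\log X|y]$, with errors measured on log-intensities, the dimension-free bound of Theorem~\ref{thm:main}(i) holds.
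\end{corollary}
For Gamma priors, the second iteration is the variational Bayes update of \citet{cemgil2009}.

\section{Conclusion}

We have classified the smooth blockwise pairs of a training noise and a data step, under the positivity condition of Assumption~\ref{ass:main}, according to the number of MMSE denoiser calls needed to reach a PnP equilibrium. Bregman pairs need a number of calls that does not depend on the dimension, and all other pairs need exponentially many in the worst case. For Poisson deblurring with the Burg step, this singles out the Inverse Gamma form among the noise models of Theorem~\ref{thm:deblurring}.

The lower bounds have limits. The hard priors are artificial, and the constants $\varepsilon$ and $c$ depend on the pair and may be very small, so a non-Bregman method may well converge on natural images. The oracle has an exponentially small error, and we prove nothing for answers of infinite precision. Finally, the results concern the cost of finding an equilibrium, and not its quality as a reconstruction.

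\newpage
\appendix

\section{Proof of Proposition~\ref{prop:pairs}}
\label{app:pairs}

\textbf{(i) $\Rightarrow$ (ii).} From~\eqref{eq:pair}, $\nabla_2\ell(x,z)=\nabla^2H(z)(z-x)+\nabla\beta(z)$. Hence $M(z)=\nabla^2H(z)$ and $\Def=0$.

\noindent\textbf{(ii) $\Rightarrow$ (iii).} The Jacobian of $\Def(\cdot,z)$ at $x$ is $M(z)-M(x,z)^T$, and it vanishes. Taking $x=z$ shows that $M(z)$ is symmetric. It follows that $M(x,z)=M(z)$ for all $x$.

\noindent\textbf{(iii) $\Rightarrow$ (i).} Fix $x_0\in\Omega$. The map $z\mapsto-\nabla_1\ell(x_0,z)$ has the symmetric Jacobian $M(z)$ on the convex set $\Omega$. It is therefore the gradient of a smooth function $H$, with $\nabla^2H=M$. This matrix is positive definite by Assumption~\ref{ass:main}(ii) and Sylvester's criterion. All mixed second derivatives of $\ell-D_H$ vanish on $\Omega\times\Omega$, so $\ell-D_H$ is the sum of a function of $x$ and a function of $z$. \qed

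\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Let $\Psi(z)=-\log\int e^{-D_H(x,z)}\,dw(x)$. On $\mathcal{X}$ we have
\begin{equation}
    0\le\Psi\le\tfrac12\sigma_+R^2N,\qquad \norm{\nabla\Psi(z)}=\norm{\nabla^2H(z)(z-T(z))}\le\sigma_+R\sqrt N .
\end{equation}
Let $X$ have law proportional to $e^{-D_H(x,z)}\,dw(x)$, so that $\E X=T(z)$. The function $D_H(\cdot,z')-D_H(\cdot,z)$ is affine. By Jensen's inequality,
\begin{equation}
    \Psi(z')-\Psi(z)\le\E\big[D_H(X,z')-D_H(X,z)\big]=D_H(T(z),z')-D_H(T(z),z).
\end{equation}
We take $z=z^j$ and $z'=T(z^j)$. Since $T(z^j)\in\mathcal{X}$, we have $\norm{z^{j+1}-T(z^j)}\le\eta\sqrt N$, and therefore
\begin{equation}
    \Psi(z^{j+1})\le\Psi(z^j)-\frac{\sigma_-}{2}\norm{T(z^j)-z^j}^2+\sigma_+R\eta N .
\end{equation}
If the iteration does not stop at step $j$, then $\norm{T(z^j)-z^j}\ge\frac12\varepsilon\sqrt N$, and $\Psi$ decreases by at least $\sigma_-\varepsilon^2N/16$. This can happen at most $8\sigma_+R^2/(\sigma_-\varepsilon^2)$ times. When it stops, $\norm{T(z^j)-z^j}\le(\frac34\varepsilon+\eta)\sqrt N\le\varepsilon\sqrt N$. \qed

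\section{The lower bound}

\subsection{Proof of Proposition~\ref{prop:embedding}}
\label{app:embedding}

In this proof, the constants implied by $O(\cdot)$ and $\lesssim$ depend only on $\ell$, $C$, $e$, $x^\circ$ and $L_0$. They do not depend on $a$, $r$, $n$, $F$ or $y$. We take $r$ small enough that $[-r,r]e\subset C$ and $\frac12\le\psi\le2$ on $[-r,r]^2$, and we decrease it further when needed. Recall that $1/m\le r^6$ and $m\delta=r$.

\paragraph{The posterior}
Write $\ell_{ij}=-\log p(y_{ij}|\cdot)$. For $t\in[-r,r]$, define
\begin{align}
    \Phi_i(t)&=\sum_{j=1}^m\ell_{ij}(te)-m\Lambda(t),\\
    \Delta_{ij}(t)&=\ell(x^\circ,te)-\ell(te,te)-\ell_{ij}(x^\circ)+\ell_{ij}(te),\qquad W_i(t)=\frac1m\sum_{j=1}^m\exp(\Delta_{ij}(t))-1 .
\end{align}
We multiply~\eqref{eq:weight} by the likelihood and sum over $s$. The posterior density of $q\in[-r,r]^n$ and the conditional law of the outliers are
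\begin{align}
    P(q)&\propto\prod_{i=1}^n\exp\big(\nu q_i-\Phi_i(q_i)\big)\big(1+U_i(q)W_i(q_i)\big),\label{eq:P}\\
    \mathbb{P}(s_i=j\,|\,q)&=\frac{U_i(q)\exp(\Delta_{ij}(q_i))}{m\,\big(1+U_i(q)W_i(q_i)\big)},\qquad j=1,\dots,m.\label{eq:outlier}
\end{align}
Since $W_i>-1$ and $\frac14\le U_i\le\frac34$, every group, good or not, satisfies
\begin{equation}\label{eq:b}
    1+U_iW_i\ge\tfrac14,\qquad b_i:=\frac{W_i}{1+U_iW_i}\in[-4,4].
\end{equation}
From now on $\E$ denotes the posterior expectation. We set
\begin{equation}
    t_i=\E q_i,\qquad v_i=\E(q_i-t_i)^2,\qquad \bar U_i=\E U_i(q).
\end{equation}
The output of the denoiser lies in $C^{mn}$ and is given by
\begin{equation}\label{eq:z}
    z_{ij}=t_ie+\E\big[\mathbb{P}(s_i=j\,|\,q)\,(x^\circ-q_ie)\big].
\end{equation}

\paragraph{Step 1: estimates in a good group}
Let $i$ be good. By~\eqref{eq:good} and the convexity of $C$,
\begin{equation}\label{eq:Delta}
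    \Delta_{ij}(q_i)=\big[\ell(x^\circ,q_ie)-\ell(x^\circ,z_{ij})\big]-\big[\ell(q_ie,q_ie)-\ell(q_ie,z_{ij})\big]+O(\delta).
\end{equation}
In particular $\Delta_{ij}=O(1)$. Then~\eqref{eq:outlier}, \eqref{eq:b} and~\eqref{eq:z} give
\begin{equation}\label{eq:zrough}
    z_{ij}=t_ie+O(1/m).
\end{equation}
Inserting this in~\eqref{eq:Delta} yields $\Delta_{ij}(q_i)=O(|q_i-t_i|+1/m)=O(r)$. Moreover,
\begin{equation}
    \Delta_{ij}'(q_i)=\langle e,\nabla_2\ell(x^\circ,q_ie)-\nabla_2\ell(q_ie,q_ie)\rangle+\langle e,\nabla\ell_{ij}(q_ie)-\nabla_1\ell(q_ie,q_ie)\rangle .
\end{equation}
The first term is $-\chi+O(r)$. The second is $O(r)$ by~\eqref{eq:good} and~\eqref{eq:zrough}. Hence
\begin{equation}\label{eq:W}
    W_i(q_i)=O(|q_i-t_i|+1/m)=O(r),\qquad W_i'(q_i)=-\chi+O(r).
\end{equation}
Using~\eqref{eq:outlier} and~\eqref{eq:z} once more, we improve~\eqref{eq:zrough} to
\begin{equation}\label{eq:zfine}
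    m(z_{ij}-t_ie)=\bar U_i\,x^\circ+O(r).
\end{equation}

We now compute $\Phi_i'$. At points within $O(r)$ of $(0,0)$, we have $M(x,z)=M(0)+O(r)$. With~\eqref{eq:good}, \eqref{eq:zrough} and $\delta=r/m$, this gives
\begin{equation}
    \langle e,\nabla\ell_{ij}(q_ie)\rangle=\langle e,\nabla_1\ell(q_ie,t_ie)\rangle-\pi(z_{ij}-t_ie)+O(r/m).
\end{equation}
We sum over $j$ and use~\eqref{eq:psi}, \eqref{eq:nu} and~\eqref{eq:zfine}:
\begin{equation}\label{eq:Phi}
    \Phi_i'(q_i)=m\,\frac{q_i-t_i}{\psi(q_i,t_i)}-\pi(x^\circ)\bar U_i+O(r).
\end{equation}
The density $P$ is positive and Lipschitz on the cube. From~\eqref{eq:P}, \eqref{eq:W} and~\eqref{eq:Phi}, we obtain for good $i$ and almost every $q$
\begin{equation}\label{eq:score}
    \partial_i\log P(q)=-m\,\frac{q_i-t_i}{\psi(q_i,t_i)}+\nu+\pi(x^\circ)\bar U_i-\chi U_i(q)+\xi_i(q)+O(r),
\end{equation}
where $\xi_i=\sum_{l=1}^nb_l\,\partial_iU_l$ collects the interactions between groups.

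\paragraph{Step 2: the posterior is concentrated}
Let $S=\sum_{i\text{ good}}v_i$. The Jacobian of $U$ has operator norm $O(1/r)$, so $\norm{\xi}\lesssim\norm{b}/r$. We bound $b_l$ by~\eqref{eq:W} in good groups, and by~\eqref{eq:b} in the at most $\delta n\le n/m$ other groups. This gives
\begin{equation}\label{eq:xi}
    \E\norm{\xi}^2\lesssim r^{-2}\,(S+n/m).
\end{equation}
Let $P_i$ be the marginal density of $q_i$. For any $\mathcal{C}^1$ function $\theta$ on $[-r,r]$, integration by parts gives
\begin{equation}\label{eq:ibp}
    \E\big[\theta'(q_i)+\theta(q_i)\,\partial_i\log P(q)\big]=\theta(r)P_i(r)-\theta(-r)P_i(-r).
\end{equation}
Take $\theta(t)=t-t_i$ with $i$ good. The right-hand side is nonnegative because $|t_i|\le r$. By~\eqref{eq:score} and the Cauchy--Schwarz inequality,
\begin{equation}
    \frac m2\,v_i\le1+\sqrt{v_i}\,\Big(O(1)+\sqrt{\E\xi_i^2}\Big),\qquad\text{hence}\qquad v_i\lesssim\frac1m+\frac{\E\xi_i^2}{m^2}.
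\end{equation}
Summing over good groups and using~\eqref{eq:xi}, we get $S\lesssim n/m+(mr)^{-2}(S+n/m)$. Since $(mr)^{-2}\le r^{10}$, the term in $S$ on the right is absorbed when $r$ is small. We conclude that
\begin{equation}\label{eq:concentration}
    S\lesssim r^6n,\qquad \E\norm{\xi}^2\lesssim r^4n .
\end{equation}

\paragraph{Step 3: the balance equation}
Let $i$ be good and take $\theta=\psi(\cdot,t_i)$ in~\eqref{eq:ibp}. The first term of~\eqref{eq:score} contributes $-m\,\E(q_i-t_i)$, which is exactly zero. In the other terms we use $\psi=1+O(r)$ and $\partial_q\psi=\partial_q\psi(0,0)+O(r)$. The left-hand side of~\eqref{eq:ibp} is therefore
\begin{equation}
    \partial_q\psi(0,0)+\nu+\big(\pi(x^\circ)-\chi\big)\bar U_i+O(r+\E|\xi_i|).
\end{equation}
By~\eqref{eq:tau} and the choice of $\nu$ in~\eqref{eq:nu}, we obtain
\begin{equation}\label{eq:balance}
    \tau\big(\bar U_i-\tfrac12\big)=\psi(r,t_i)P_i(r)-\psi(-r,t_i)P_i(-r)+O(r+\E|\xi_i|).
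\end{equation}

Each boundary term is small unless $t_i$ is close to the corresponding endpoint. Indeed, suppose that $t_i\le2r/3$, and take $\theta(t)=\max(t-t_i,0)^2\le4r^2$ in~\eqref{eq:ibp}. The first term of~\eqref{eq:score} now has a nonpositive contribution, so
\begin{equation}\label{eq:boundary}
    \frac{r^2}{9}P_i(r)\le2\sqrt{v_i}+O(v_i)+4r^2\,\E|\xi_i|,\qquad\text{hence}\qquad P_i(r)\lesssim\frac{\sqrt{v_i}}{r^2}+\E|\xi_i| .
\end{equation}
By symmetry, $P_i(-r)$ satisfies the same bound when $t_i\ge-2r/3$.

\paragraph{Step 4: reading off a fixed point}
Let $u^*=u(q^*)$, and define for good $i$
\begin{equation}
    \omega_i=r+\E|\xi_i|+\frac{\sqrt{v_i}}{r^2}+|\bar U_i-U_i(q^*)| .
\end{equation}
By~\eqref{eq:zrough} and $\pi(e)=1$, we have $q_i^*=t_i+O(1/m)$. We claim that $a|V_i(u^*)|\lesssim\omega_i$.

If $u_i^*=1$, then $V_i(u^*)=F_i(u^*)-1\le0$. If $u_i^*<1$, then $q_i^*<r/2$, and so $t_i\le2r/3$ for small $r$. In that case we drop the nonpositive term of~\eqref{eq:balance} and apply~\eqref{eq:boundary}. Since $\tau>0$, this gives $aV_i(u^*)=U_i(q^*)-\frac12\le O(\omega_i)$. The lower bound $aV_i(u^*)\ge-O(\omega_i)$ follows in the same way, by separating the cases $u_i^*=0$ and $u_i^*>0$. This proves the claim.

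Since $V$ is $(L_0+1)$-Lipschitz, Jensen's inequality and~\eqref{eq:concentration} give
\begin{equation}
    \norm{\bar U-U(q^*)}^2\lesssim\E\norm{u(q)-u^*}^2\lesssim r^{-2}\big(S+n/m^2\big)+\delta n\lesssim r^4n .
\end{equation}
With~\eqref{eq:concentration}, it follows that $\sum_{i\text{ good}}\omega_i^2\lesssim r^2n$. The other groups contribute at most $\delta n$ to $\norm{V(u^*)}^2$, because $|V_i|\le1$. Therefore
\begin{equation}
    \norm{V(u^*)}^2\lesssim\frac{r^2}{a^2}\,n .
\end{equation}
We conclude by taking $r$ to be a small enough multiple of $a\varepsilon_0$. \qed

\subsection{Proof of Proposition~\ref{prop:simulation}}
\label{app:simulation}

Let $w_0$ be the weight~\eqref{eq:weight} with $U$ replaced by the constant $\frac12\mathbf{1}$. It does not depend on $F$. The ratio
\begin{equation}
    \varrho(q,s)=\frac{w_F(q,s)}{w_0(q,s)}=\prod_{i:\,s_i=0}2\big(1-U_i(q)\big)\prod_{i:\,s_i\neq0}2U_i(q)
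\end{equation}
is computed from the single value $F(u(q))$. It lies between $(1-2a)^n$ and $(1+2a)^n$. As $a\le\frac14$, the quotient of these two bounds is at most $\exp(5an)$.

Let $\mathcal{L}$ be the likelihood. Draw $J$ independent latent samples from the law proportional to $\mathcal{L}(X)\,w_0$, which requires no evaluation of $F$. Denote by $X^l$ and $\varrho^l$ the corresponding images and ratios, and set $\hat z=\sum_l\varrho^lX^l/\sum_l\varrho^l$. The vectors $\varrho^l(X^l-z)$ are independent and centered, and $\norm{X^l-z}^2\le R^2mn$. Hence
\begin{equation}
    \E\norm{\hat z-z}^2\le\frac{\E\norm{\sum_l\varrho^l(X^l-z)}^2}{J^2(1-2a)^{2n}}\le\frac{R^2\exp(10an)\,mn}{J},
\end{equation}
which is the announced bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Part (i) is Proposition~\ref{prop:upper} with $\mathcal{X}=C^N$. The constants $\sigma_\pm$ and $R$ are those of a single block, so they do not depend on $N$.

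For part (ii), take $C$ as in Section~\ref{ssec:lower} and $a=\min(\frac14,\frac{c_0}{40})$. Let $r$, and thus $m$ and $\delta$, be given by Proposition~\ref{prop:embedding}. For $N\ge m$, let $n=\lfloor N/m\rfloor$, so that $N\le2mn$. We extend $\mu_F$ to $N$ blocks by setting the remaining blocks to $0$. This does not change the posterior of the others. Put $c=c_0/(16m)$ and $\eta=e^{-cN}$. Suppose that an algorithm succeeds with at most $Q=\lfloor e^{cN}\rfloor$ calls, for a value of $\varepsilon$ fixed below. We use it to find an approximate fixed point of an arbitrary $L_0$-Lipschitz map $F$.

\paragraph{From an equilibrium to a fixed point}
Let $x$ be an $\varepsilon$-equilibrium for $\mu_F$, and set $y=\Gamma(x)$ and $z=\B_{\mu_F}(y)$. The function $\nabla_1\ell$ is uniformly continuous on a compact neighborhood of $C\times C$. So there is $\delta'>0$, independent of $N$, such that $\norm{x_{ij}-z_{ij}}\le\delta'$ implies the inequality in~\eqref{eq:good}. At most $\varepsilon^2N/\delta'^2$ blocks violate this condition. If $\varepsilon^2\le\delta\delta'^2/(2m)$, at most $\delta n$ groups are not good, and Proposition~\ref{prop:embedding} applies. Let $\hat q=(\pi(x_{i1}))_{i\le n}$. Then
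\begin{equation}
    \norm{V(u(\hat q))}\le\norm{V(u(q^*))}+\frac{L_0+1}{r}\norm{\hat q-q^*}\le\Big(\frac{\varepsilon_0}{2}+\frac{(L_0+1)\norm{\pi}\sqrt{2m}}{r}\,\varepsilon\Big)\sqrt n .
\end{equation}
We fix $\varepsilon>0$, independent of $N$, so that the previous condition holds and the right-hand side is at most $\varepsilon_0\sqrt n$. The point $u(\hat q)$ is computed from $x$ without evaluating $F$.

\paragraph{Answering the calls}
We answer each call, for whichever likelihood it requests, by Proposition~\ref{prop:simulation} with fresh samples and
\begin{equation}
    J=\big\lceil6QR^2\exp(10an)\,\eta^{-2}\big\rceil .
\end{equation}
By Markov's inequality, each answer has error larger than $\eta\sqrt N$ with conditional probability at most $1/(6Q)$. Consider the run in which every such answer is replaced by the exact posterior mean. This run uses an $\eta$-accurate oracle, so it succeeds with probability at least $2/3$. It coincides with the simulated run with probability at least $5/6$. The simulated run thus yields a point $u$ with $\norm{F(u)-u}\le\varepsilon_0\sqrt n$ with probability at least $1/2$.

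The number of evaluations of $F$ is at most
\begin{equation}
    QJ\le7R^2\exp(4cN+10an)\le7R^2\exp\big(\tfrac34c_0n\big).
\end{equation}
For large $N$, this contradicts Theorem~\ref{thm:brouwer}. \qed

\section{Application to Poisson Inverse Problems}

\subsection{Proofs of Corollaries~\ref{cor:pixelwise} and~\ref{cor:rl}}
\label{app:corollaries}

\paragraph{Corollary~\ref{cor:pixelwise}}
Let $D\Gamma$ denote the Jacobian of $\Gamma$. For pixelwise noise,
\begin{equation}\label{eq:Mpixel}
    M(x,z)=\diag\big(\kappa(x_i,\Gamma_i(z))\big)\,D\Gamma(z).
\end{equation}
Multiplying rows by positive numbers preserves the signs of principal minors, so Assumption~\ref{ass:main} holds. In case (i), $M(x,z)_{11}$ depends on $x_1$, because $\partial_1\Gamma_1>0$. In case (ii), $M(x,z)$ is the Jacobian of $\nabla h\circ\Gamma$ at $z$. It does not depend on $x$, and it is symmetric everywhere if and only if $\nabla h\circ\Gamma$ is a gradient field. In both cases we conclude with Proposition~\ref{prop:pairs} and Theorem~\ref{thm:main}. \qed

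\paragraph{Corollary~\ref{cor:rl}}
Let $\zeta=\log x$ and $H(\zeta)=\sum_j\bar y_j\log(A\exp(\zeta)+g)_j$. The step~\eqref{eq:rl} equals $\nabla H(\zeta)$. Put $\theta_{ji}=A_{ji}x_i/(Ax+g)_j$, so that $\sum_i\theta_{ji}<1$. For $v\neq0$, the Cauchy--Schwarz inequality and the assumption on the columns of $A$ give
\begin{equation}
    \langle\nabla^2H(\zeta)v,v\rangle=\sum_j\bar y_j\Big(\sum_i\theta_{ji}v_i^2-\Big(\sum_i\theta_{ji}v_i\Big)^2\Big)\ge\sum_j\bar y_j\Big(1-\sum_i\theta_{ji}\Big)\sum_i\theta_{ji}v_i^2>0 .
\end{equation}
In the coordinates $x$, the Jacobian of $\Gamma$ is $\nabla^2H(\zeta)\diag(1/x)$, which has positive principal minors. Since $\kappa=1/x$, Corollary~\ref{cor:pixelwise}(i) applies. In the coordinates $\zeta$, the log-likelihood of a pixel is $y\zeta-\alpha\exp(\zeta)$, so $\kappa=1$. The data step is the gradient field $\nabla H$, and Corollary~\ref{cor:pixelwise}(ii) applies with $h_1(y)=y^2/2$. \qed

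\subsection{Proof of Theorem~\ref{thm:deblurring}}
\label{app:deblurring}

\paragraph{A dimension-free NoLip constant}
We follow \citep[Lemma~7]{bauschke2017}, keeping track of the support of the kernel. Let $L=k_0y_{\max}$ and $\theta_{ji}=A_{ji}x_i/(Ax)_j$. Then $\sum_i\theta_{ji}=1$ and $\sum_j\bar y_j\theta_{ji}\le L$. Therefore $1+\lambda x_i\partial_if(x)\ge1-\lambda L>0$, and $\Gamma$ maps $\R^d_{++}$ to itself. Moreover,
\begin{equation}
    \langle\nabla^2f(x)v,v\rangle=\sum_j\bar y_j\Big(\sum_i\theta_{ji}\frac{v_i}{x_i}\Big)^2\le L\sum_i\frac{v_i^2}{x_i^2}.
\end{equation}
The function $G=h-\lambda f$ thus satisfies
\begin{equation}\label{eq:G}
    (1-\lambda L)\nabla^2h\preceq\nabla^2G\preceq\nabla^2h,\qquad \nabla G=-1/\Gamma .
\end{equation}

\paragraph{Proof of (i)}
If $\kappa=\gamma/y^2$, then $\log p_1(y|x)$ is the sum of $-\gamma x/y$, a function of $x$ and a function of $y$. By~\eqref{eq:G}, $\B_\mu\circ\Gamma$ has the form~\eqref{eq:meanshift} with $H=\gamma G$. On $I_0^d$, the eigenvalues of $\nabla^2H$ are bounded above and below independently of $d$ and $\bar y$. Proposition~\ref{prop:upper} applies with $N=d$.

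\paragraph{A non-Bregman pair on two pixels}
Now let all counts equal $y_{\max}$, and let the image be large compared to the kernel. Since $k_0\ge2$, we can choose two pixels that appear in a common row of $A$. Freeze all other pixels at the value $1$. Let $G^0$ be the resulting restriction of $G$ to $\R^2_{++}$, and let $\Gamma^0=-1/\nabla G^0$ be the data step on these two pixels. The map $\Gamma^0$ does not depend on $d$, nor on a translation of the pair. By~\eqref{eq:G}, $\nabla^2G^0$ is positive definite. Its off-diagonal entry $-\lambda\partial_1\partial_2f$ is negative everywhere. By~\eqref{eq:Mpixel},
\begin{equation}
    M(x,z)=\diag\Big(\kappa\big(x_i,\Gamma^0_i(z)\big)\,\Gamma^0_i(z)^2\Big)\,\nabla^2G^0(z),
\end{equation}
so $(p,\Gamma^0)$ satisfies Assumption~\ref{ass:main}.

Suppose that it is a Bregman pair. Then $M(x,z)$ is symmetric, which means that
\begin{equation}
    \kappa(x_1,y_1)\,y_1^2=\kappa(x_2,y_2)\,y_2^2\qquad\text{for all }x\in\R_{++}^2\text{ and all }y\in\Gamma^0(\R^2_{++}).
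\end{equation}
The image of $\Gamma^0$ contains an open rectangle, because its Jacobian is invertible. Hence $\kappa(x,y)y^2$ is constant on a nonempty open set, and by analyticity on all of $\R_{++}^2$. This is excluded in (ii), so $(p,\Gamma^0)$ is not a Bregman pair.

\paragraph{Proof of (ii)}
Call the \emph{window} of a pair the set of pixels that share a row of $A$ with one of its two pixels. The values of $\Gamma(x)$ on a pair depend only on the values of $x$ in its window. Place $N$ translates of the pair with disjoint windows, where $c_1d\le N\le d$ and $c_1>0$ depends only on the kernel. On these $N$ pairs, put the prior built in Appendix~\ref{app:main} for $(p,\Gamma^0)$, and set all other pixels to $1$. The resulting prior $\mu$ is supported in $I_0^d$ for a fixed compact interval $I_0$. Its denoiser returns $1$ on the frozen pixels and coincides with the block denoiser on the pairs. Calls can therefore be simulated as in Appendix~\ref{app:main}.

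Let $x$ be an $\varepsilon$-equilibrium of the full problem, and set $y=\Gamma(x)$ and $z=\B_\mu(y)$. On a pair $b$ we have $\Gamma(z)_b=\Gamma^0(z_b)$, since $z$ equals $1$ on the rest of the window. By uniform continuity, there is $\delta'>0$, independent of $d$, such that pair $b$ satisfies the inequality in~\eqref{eq:good} whenever $x$ and $z$ are within $\delta'$ on its window. The windows are disjoint, so this fails for at most $\varepsilon^2N/(c_1\delta'^2)$ pairs. Also $\norm{x-z}\le\varepsilon\sqrt{N/c_1}$. These are the only two properties of an equilibrium used in Appendix~\ref{app:main}. That argument thus applies with $\varepsilon/\sqrt{c_1}$ in place of $\varepsilon$. Since $N\ge c_1d$, it gives the claim with $c=c_1c_0/(16m)$. \qed

\end{document}
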